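# Understanding Approximate Submodularity: Optimal Stability Bounds for Decomposable and Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Set functions that are estimated from data often satisfy the submodular inequalities only up to an additive error $\varepsilon$. How far can such a function be from an exactly submodular one? For a ground set of $N$ elements, Chierichetti, Dasgupta and Kumar placed the worst-case distance between $\Omega(\sqrt N\varepsilon)$ and $O(N^2\varepsilon)$. In this paper, we close the gap and prove that the answer is $\Theta(N^2\varepsilon)$. The lower bound is attained by an explicit monotone function with polynomially bounded values. The same function shows that the worst-case mean absolute distance under the uniform distribution is $\Theta(N\varepsilon)$. We also settle the two-sided version of the question on product domains. If a function of $N$ variables with $q$ values each is nearly additive across every split of the variables, then its worst-case distance from a sum of univariate functions is $\Theta(\varepsilon\log\min\{N,q\})$. All three rates are optimal up to absolute constants.

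## 1 Introduction

Learning and optimization over exponentially large domains depend on structural assumptions. One is *decomposability*: the target is a sum of functions of single variables, as in additive models (Hastie and Tibshirani, 1986) and value decomposition for cooperating agents (Sunehag et al., 2017). Its one-sided relaxation is *submodularity*, which is used in influence maximization (Kempe et al., 2003), sensor placement (Krause et al., 2008) and summarization (Lin and Bilmes, 2011). Both properties are defined by relations among four function values. When the values are estimated, these relations hold only up to some error $\varepsilon$. One would then like to replace the function by a nearby function that has the property exactly.

For decomposable functions of binary variables, the replacement is cheap. Kalton and Roberts (1983) proved that the distance is $O(\varepsilon)$, whatever the number of variables. Chierichetti et al. (2015) and Feige et al. (2017) studied the associated learning problem. The constant has been improved several times, recently by Ho and Kania (2026).

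Much less is known for submodularity. Chierichetti et al. (2020) showed that subtracting a quadratic function of the cardinality repairs any approximately submodular function at a cost of $O(N^2\varepsilon)$. They also constructed a function at distance $\Omega(\sqrt N\varepsilon)$. To our knowledge, these are the best previous bounds. The quadratic repair looks wasteful. It needs the hypothesis only for pairs of sets that differ by one exchange, whereas the hypothesis bounds the violation by the same $\varepsilon$ for pairs that are far apart. In the two-sided problem, these distant pairs are what reduces the distance to a constant.

Our main result is that, for submodularity, the distant pairs save no more than a constant factor. The worst-case distance is $\Theta(N^2\varepsilon)$, and it is $\Theta(N\varepsilon)$ when averaged over the uniform distribution. We construct a periodic pattern of tight inequalities on a three-dimensional grid, and couple two copies of it so that their repair costs multiply. Our second result concerns decomposability with $q$ values per variable. Here the Kalton–Roberts bound remains independent of $N$ for each fixed $q$, but not uniformly in $q$: the optimal bound is $\Theta(\varepsilon\log\min\{N,q\})$.

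## 2 Preliminaries & Background

Subsection 2.1 defines the two notions of approximate structure. Subsection 2.2 recalls the known bounds and states our questions. Subsection 2.3 introduces the grid notation used in the main construction. Throughout, $\|\cdot\|$ is the supremum norm, $[N]=\{1,\dots,N\}$, and logarithms are in base two.

### 2.1 Submodular and Decomposable Functions

For a function $h$ on a finite lattice, the *slack* of a pair $u,v$ is
$$s_h(u,v)=h(u)+h(v)-h(u\wedge v)-h(u\vee v).$$
For sets, $\wedge$ and $\vee$ are intersection and union. Slack is linear in $h$, is zero on comparable pairs, and satisfies $|s_h|\le4\|h\|$.

**Definition 2.1 (Approximate Submodularity).** A function $h$ is *$\varepsilon$-submodular* if $s_h(u,v)\ge-\varepsilon$ for all $u,v$. It is *submodular* if this holds with $\varepsilon=0$.

A *recombination* of $x,y\in[q]^N$ is a pair $x',y'$ obtained by exchanging the entries of $x$ and $y$ on some set of coordinates.

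**Definition 2.2 (Approximate Decomposability).** A function $f:[q]^N\to\mathbb R$ is *decomposable* if $f(x)=\sum_i f_i(x_i)$. It is *$\varepsilon$-decomposable* if every recombination satisfies
$$|f(x)+f(y)-f(x')-f(y')|\le\varepsilon .$$

We study three worst-case distances:
$$K_{\rm dec}(N,q)=\sup_f\inf_g\|f-g\|,\qquad K_{\rm sub}(N)=\sup_f\inf_g\|f-g\|,\qquad K_{\rm avg}(N)=\sup_f\inf_g\mathbb E|f(S)-g(S)|.$$
In the first, $f$ is $1$-decomposable on $[q]^N$ and $g$ is decomposable. In the other two, $f$ is $1$-submodular on $2^{[N]}$, $g$ is submodular, and $S$ is a uniformly random subset of $[N]$. For a general $\varepsilon$, each distance is multiplied by $\varepsilon$.

### 2.2 Existing Stability Bounds

**The two-sided bound (Kalton and Roberts, 1983).** Their theorem gives $K_{\rm dec}(N,2)=O(1)$. Its proof uses sparse concentrator graphs.

**The quadratic repair (Chierichetti et al., 2020).** Let $\pi(S)=\frac12(|S|-N/2)^2$. Expanding the squares gives $s_\pi(S,T)=-|S\setminus T|\,|T\setminus S|$, which is at most $-1$ on incomparable pairs. Hence $f-\pi$ is submodular whenever $f$ is $1$-submodular. We have $0\le\pi\le N^2/8$ and $\mathbb E\pi(S)=N/8$, and we may add a constant to $f-\pi$. Therefore
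$$K_{\rm sub}(N)\le N^2/16,\qquad K_{\rm avg}(N)\le N/8. \tag{1}$$
The same authors prove $K_{\rm sub}(N)=\Omega(\sqrt N)$. They use *block functions*, whose values depend only on how many elements are chosen from each block of a partition. We also work with block functions.

These results leave two questions: **1)** How does the two-sided bound depend on the number of values per variable? **2)** Can any repair improve on (1) by more than a constant factor?

### 2.3 Squares in a Grid

Write $\mathcal G_L^k=\{0,\dots,L\}^k$, with coordinatewise minimum and maximum as the lattice operations. Sums of univariate functions have zero slack on this lattice.

For $i\ne j$, the *square* $(x;i,j)$ is the pair $x+e_i,\ x+e_j$, and we denote its slack by $s_h(x;i,j)$. Its four *corners* are these two points, $x$ and $x+e_i+e_j$. We consider only squares whose corners lie in the grid.

The slack of any pair is a sum of slacks of squares (Topkis, 1978). Indeed, let $u,v$ be incomparable and let $w=u\wedge v$. The vectors $u-w$ and $v-w$ have disjoint supports. Choose increasing unit-step paths $\alpha_0,\dots,\alpha_k$ from $0$ to $u-w$ and $\beta_0,\dots,\beta_l$ from $0$ to $v-w$. Write $\alpha_{a+1}-\alpha_a=e_{i_a}$ and $\beta_{b+1}-\beta_b=e_{j_b}$. Telescoping gives
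$$s_h(u,v)=\sum_{a=0}^{k-1}\sum_{b=0}^{l-1}s_h(w+\alpha_a+\beta_b;\,i_a,j_b). \tag{2}$$

## 3 Stability Analysis of Decomposable Functions

We begin with the two-sided problem, which has a convenient dual form.

**Definition 3.1 (Matched Tables).** Two tables $X,Y\in[q]^{M\times N}$ are *matched* if each column of $Y$ is a permutation of the same column of $X$. We write $f(X)$ for the sum of $f$ over the rows of $X$.

**Lemma 3.1.** Let $\Delta(f)$ be the maximum of $\mathbb E_\mu f-\mathbb E_\nu f$ over distributions $\mu,\nu$ on $[q]^N$ with the same coordinate marginals. The distance from $f$ to the decomposable functions equals $\Delta(f)/2$. Matched tables with $M$ rows satisfy $f(X)-f(Y)\le M\Delta(f)$, and some matched pair attains equality.

Recombining two rows changes $f(X)$ by at most $\varepsilon$. An upper bound therefore follows from a way of rearranging all columns simultaneously with few recombinations per row. We first use small switching networks to make the tables agree in half of the positions of every column. We then collect the remaining disagreements in fewer rows. This second step follows the concentrator method of Kalton and Roberts (1983).

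**Theorem 3.1 (Main Theorem 1: Decomposable Setting).** Let $N,q\ge2$ and $m=\min\{N,q\}$. Then
$$\tfrac14\log m\ \le\ K_{\rm dec}(N,q)\ \le\ \tfrac32\log m+23 .$$

The proofs are in Appendix A. The lower bound uses entropy, a classical example of an almost affine function (Ribe, 1979; Brudnyi and Kalton, 2000).

As an illustration, consider a team in which no coalition interacts with its complement by more than $\varepsilon$. The best additive model of its payoff has error $O(\varepsilon\log q)$, where $q$ is the number of actions per agent. This holds for every team size and is sharp once $N\ge q$.

## 4 Stability Analysis of Submodular Functions

In the one-sided problem, an inequality may hold with a very large surplus. By (2), such a surplus can absorb the violations of nearby squares. We use this to violate many squares without violating any larger pair.

For $x\in\mathcal G_L^3$, write $\sigma(x)=x_1+x_2$.

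**Definition 4.1 (Marked Squares).** A square of $\mathcal G_L^3$ is *marked* if it is either

- $(x;1,3)$ with $\sigma(x)$ even and $x_3$ even, or
- $(x;2,3)$ with $\sigma(x)$ even and $x_3$ odd.

The marked squares are exactly the incomparable pairs on which a certain submodular function has zero slack.

**Lemma 4.1.** The function
$$G(x)=-x_3\lfloor\sigma(x)/2\rfloor-x_1\lfloor x_3/2\rfloor-x_2\lceil x_3/2\rceil-(L+1)x_1x_2$$
has slack $0$ on every marked square and slack at least $1$ on every other incomparable pair.

Let $Q(z)=z_1z_2+z_1z_3+z_2z_3$. It has slack $-1$ on every square, and so by (2) it has slack at most $-1$ on every incomparable pair. Define
$$F=Q+4\|Q\|\,G. \tag{3}$$
By Lemma 4.1, $F$ has slack $-1$ on marked squares and nonnegative slack on all other pairs. A correction that makes $F$ submodular must supply one unit of slack to every marked square. The next lemma limits how much slack a small correction can supply.

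**Lemma 4.2.** Let $K$ be a positive multiple of $4$. The grid $\mathcal G_K^3$ has $K^2(K+1)/2$ marked squares. For $h:\mathcal G_K^3\to\mathbb R$, let $\Sigma(h)$ be the sum of its slacks on them. Then:

(a) $|\Sigma(h)|\le(6K^2+2)\|h\|$.

(b) If $h$ has nonnegative slack on every square, then $\Sigma(h)\le8(K+1)\|h\|$.

Part (a) forces any correction to have size $\Omega(K)$. Part (b) forces a correction that is itself submodular to have size $\Omega(K^2)$. Our plan is to make every correction close to a submodular one. For this we use a second copy of the grid, which switches $F$ on and off.

**Definition 4.2 (Switch Function).** For $x\in\mathcal G_L^3$, let
$$\psi(x)=\begin{cases}\mathbf 1\{\sigma(x)\text{ even}\},&x_3\equiv0\pmod 4,\\ x_2-x_1,&x_3\equiv1\pmod 4,\\ \mathbf 1\{\sigma(x)\text{ odd}\},&x_3\equiv2\pmod 4,\\ x_1-x_2,&x_3\equiv3\pmod 4.\end{cases}$$
A point with $x_3$ even is *on* if $\psi(x)=1$ and *off* if $\psi(x)=0$.

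**Lemma 4.3.** (a) The function $\psi$ has slack $0$ on every marked square.

(b) Let $K$ be a positive multiple of $4$. There are nonempty sets $W_1$ of on points and $W_0$ of off points in $\mathcal G_K^3$ with the following property. Every $h:\mathcal G_K^3\to\mathbb R$ with nonnegative slack on the marked squares satisfies
$$\Big|\frac1{|W_1|}\sum_{x\in W_1}h(x)-\frac1{|W_0|}\sum_{x\in W_0}h(x)\Big|\le\frac{10}{K}\|h\| .$$

Thus the marked inequalities allow a function to distinguish on points from off points, but only if its norm is $\Omega(K)$ times the difference. The function we construct can afford such a norm, while a small correction cannot.

For $(x,z)\in\mathcal G_L^3\times\mathcal G_L^3$, define
$$H(x,z)=\psi(x)F(z)-4\|\psi\|\|F\|\,\mathbf 1\{x_3\text{ odd}\}\,Q(z),\qquad f(x,z)=H(x,z)+4\|H\|\,G(x). \tag{4}$$
The following definition records what a correction to $f$ has to satisfy.

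**Definition 4.3 (Admissible Correction).** A function $r$ on $\mathcal G_L^3\times\mathcal G_L^3=\mathcal G_L^6$ is *admissible* if:

(R1) for every $z$, the function $r(\cdot,z)$ has nonnegative slack on all marked squares;

(R2) for every off point $x$, the function $r(x,\cdot)$ has nonnegative slack on all squares;

(R3) for every on point $x$, the function $r(x,\cdot)$ has slack at least $1$ on all marked squares.

**Lemma 4.4.** If $K$ is a positive multiple of $4$, then every admissible $r$ on $\mathcal G_K^6$ satisfies $\|r\|\ge K^2/136$.

It remains to pass from the grid to sets. Let $L=\lfloor N/6\rfloor$, fix disjoint blocks $I_1,\dots,I_6\subseteq[N]$ of size $L$, and write $c(S)=(|S\cap I_i|)_{i\le6}\in\mathcal G_L^6$.

**Lemma 4.5.** For $N\ge24$, there is an explicit $1$-submodular function $\Phi:2^{[N]}\to\mathbb Z$ that is monotone, has $\Phi(\emptyset)=0$ and $\|\Phi\|\le N^{O(1)}$, and has the following property. For every submodular $g$, the function
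$$r(p)=\mathbb E\big[g(S)-\Phi(S)\,\big|\,c(S)=p\big]$$
is admissible on $\mathcal G_L^6$.

These lemmas give our main result.

**Theorem 4.1 (Main Theorem 2: Submodular Setting).** There is an absolute constant $c_0>0$ such that, for every submodular $g:2^{[N]}\to\mathbb R$, the function $\Phi$ of Lemma 4.5 satisfies
$$\|\Phi-g\|\ge\frac{N^2}{20000}\quad(N\ge24),\qquad\qquad \mathbb E|\Phi(S)-g(S)|\ge c_0N\quad(N\ge384).$$
Together with (1), this gives $K_{\rm sub}(N)=\Theta(N^2)$ and $K_{\rm avg}(N)=\Theta(N)$.

The proofs are in Appendices B and C. The theorem shows that the quadratic repair, which uses one evaluation of the function per query, is optimal up to a constant even among procedures that read the entire function. Assuming monotonicity does not help. Since $\Phi$ satisfies the approximate inequality for all pairs, the lower bounds also hold under weaker hypotheses such as approximate diminishing returns.

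The second bound applies directly to learning. A learner that must output a submodular hypothesis has mean absolute error $\Omega(N\varepsilon)$ on the $\varepsilon$-submodular target $\varepsilon\Phi$ under the uniform distribution, however much data it receives.

## 5 Conclusion

We have determined, up to constants, how far an approximately submodular function can be from an exactly submodular one. The distance is quadratic in the size of the ground set in the supremum norm, and linear on average. For approximately decomposable functions it is logarithmic in the smaller of the number of variables and the number of values per variable.

Our lower bounds concern the replacement of a function by an exactly structured one. They do not limit optimization algorithms that are analyzed directly on the approximate function. We have not optimized the constants. It would also be interesting to know whether a quadratic distance already occurs on grids of dimension less than six.

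## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 3.1

By linear programming duality, the distance is the maximum of $\sum_xw(x)f(x)$ over signed measures $w$ with $\sum_x|w(x)|\le1$ that annihilate all decomposable functions. The last condition says that every coordinate marginal of $w$ is zero.

These $w$ are exactly the measures $(\mu-\nu)/2$, where $\mu$ and $\nu$ are distributions with equal marginals. To obtain $\mu$ and $\nu$ from $w$, take $2w^+$ and $2w^-$, which have the same mass of at most one, and add a common nonnegative measure to both. Hence the distance is $\Delta(f)/2$.

The empirical row distributions of matched tables have equal marginals, which gives the inequality. The pairs $(\mu,\nu)$ with equal marginals form a rational polytope, so the maximum is attained at a rational pair. Clearing denominators yields matched tables that attain equality. ∎

### A.2 Proof of Theorem 3.1

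We use two published results.

**Switching networks (Beneš, 1964).** Let $B=2^k$ with $k\ge1$. There is a fixed sequence of $(2k-1)B/2\le kB$ pairs of positions in $[B]$ such that every permutation can be produced by going through the sequence and either swapping or not swapping each pair.

**Concentrators (Pippenger, 1977).** For every positive integer $t$, there is a bipartite graph with $6t$ inputs, $4t$ outputs and at most $36t$ edges in which every set of at most $3t$ inputs can be matched into the outputs.

In Steps 1–3, $f$ is $1$-decomposable and $\Delta=\Delta(f)$.

**Step 1 (The bound in $N$).** Label the coordinates by distinct binary strings of length $k=\lceil\log N\rceil$. Start from any distribution $\mu_0$. Given $\mu_{j-1}$, draw $x,y$ independently from it and exchange the coordinates whose label has $j$-th bit equal to $1$. The two resulting points have the same law, which we call $\mu_j$. Approximate decomposability gives $|\mathbb E_{\mu_j}f-\mathbb E_{\mu_{j-1}}f|\le1/2$.

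Group the coordinates by the first $j$ bits of their labels. By induction, these groups are independent under $\mu_j$, and each has the same law as under $\mu_0$. Thus $\mu_k$ is the product of the marginals of $\mu_0$. Two distributions with equal marginals lead to the same product, so $\Delta\le\lceil\log N\rceil$.

**Step 2 (Aligning half of each column).** Now put $k=\lceil\log q\rceil+2$ and $B=2^k\ge4q$. Take matched tables with $M_0$ rows that attain equality in Lemma 3.1. For every tuple in $[M_0]^B$, form a group consisting of the corresponding $B$ rows of each table. Stack six copies of all the groups.

This gives matched tables $X,Y$ with $M=6BM_0^B$ rows. Each original row is used equally often, so $f(X)-f(Y)=M\Delta$.

Fix a column, and let $p_a$ be the frequency of symbol $a$ in it. In a given group, let $n_a$ and $n'_a$ count the occurrences of $a$ in this column of $X$ and of $Y$. We can permute the group's entries in this column of $X$ so that only $\frac12\sum_a|n_a-n'_a|$ of them differ from $Y$. For a uniformly random group, each of $n_a$ and $n'_a$ has the distribution $\mathrm{Bin}(B,p_a)$. Therefore
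$$\mathbb E\Big[\tfrac12\sum_a|n_a-n'_a|\Big]\le\sum_a\sqrt{Bp_a}\le\sqrt{Bq}\le B/2 .$$

Perform these permutations with one switching network per group. Each switch is a single recombination of two rows, on the set of columns that require a swap there. We obtain a table $X'$ that is matched with $Y$, differs from $Y$ in at most $M/2$ positions of every column, and satisfies
$$f(X')-f(Y)\ge M\Delta-kM .$$

**Step 3 (Collecting the disagreements).** Put $t=M/6$ and append $4t$ copies of the row $(1,\dots,1)$ to both tables. Regard the old rows as the inputs of a concentrator and the new rows as its outputs. For each column, choose a matching from its positions of disagreement into the new rows.

For each edge of the concentrator, recombine its two rows on the columns whose matching uses that edge. Do the same in both tables. This takes at most $72t=12M$ recombinations in total.

Afterwards the first $M$ rows of the two tables are identical, because every entry at which they disagreed has been replaced by $1$. The tables are still matched, so their last $4t=2M/3$ rows form a matched pair. Lemma 3.1 gives
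$$M\Delta-kM-12M\le\tfrac23M\Delta .$$
Thus $\Delta\le3(k+12)\le3\log q+45$. Together with Step 1, this shows that $\Delta/2\le\frac32\log m+23$.

**Step 4 (The lower bound).** Let $p_x$ be the empirical distribution of the symbols $x_1,\dots,x_m$, and put $f(x)=\frac12\mathrm{Ent}(p_x)$, where $\mathrm{Ent}$ is Shannon entropy in bits. A recombination preserves $\bar p=(p_x+p_y)/2$. The standard bounds on the entropy of a mixture give
$$\mathrm{Ent}(\bar p)-1\le f(x)+f(y)\le\mathrm{Ent}(\bar p).$$
Hence $f$ is $1$-decomposable.

On the first $m$ coordinates, let $\mu$ be uniform over the $m$ constant strings with symbols in $[m]$, and let $\nu$ be uniform over the cyclic shifts of $(1,\dots,m)$. Set all other coordinates to $1$. The marginals agree, while $\mathbb E_\mu f=0$ and $\mathbb E_\nu f=\frac12\log m$. By Lemma 3.1, the distance is at least $\frac14\log m$. ∎

## Appendix B. Proofs of the Lemmas in Section 4

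### B.1 Proof of Lemma 4.1

Taking mixed differences of $G$ gives
$$\begin{aligned}
s_G(x;1,3)&=\mathbf 1\{\sigma(x)\text{ odd}\}+\mathbf 1\{x_3\text{ odd}\},\\
s_G(x;2,3)&=\mathbf 1\{\sigma(x)\text{ odd}\}+\mathbf 1\{x_3\text{ even}\},\\
s_G(x;1,2)&=L+1+(-1)^{\sigma(x)}x_3\ \ge1 .
\end{aligned}$$
So the slack of each square is a nonnegative integer, and it is zero exactly when the square is marked. By (2), it suffices to show that $k=l=1$ whenever all $kl$ squares in (2) are marked.

The two paths use disjoint sets of directions, so one of them, say $\alpha$, does not use direction $3$. Every marked square involves direction $3$, so all steps of $\beta$ have direction $3$.

If $k\ge2$, the squares indexed by $(a,b)=(0,0)$ and $(1,0)$ have base points at which $\sigma$ has different parities. If $l\ge2$, the squares indexed by $(0,0)$ and $(0,1)$ have the same directions and base points at which $x_3$ has different parities. In either case, one of the two squares is not marked. ∎

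### B.2 Proof of Lemma 4.2

For a marked square $(x;1,3)$ there are $K+1$ choices of $x_2$, then $K/2$ choices of $x_1$, and $K/2$ choices of $x_3$. The count for the squares $(x;2,3)$ is the same. The total is $K^2(K+1)/2$.

(a) We compute the coefficient of $h(x)$ in $\Sigma(h)$. Let $a=\sigma(x)\bmod2$ and $b=x_3\bmod2$.

- The only marked square in directions $(1,3)$ that can have $x$ as a corner is based at $x-ae_1-be_3$. Its slack contains $h(x)$ with coefficient $-(-1)^{a+b}$.
- The only marked square in directions $(2,3)$ that can have $x$ as a corner is based at $x-ae_2-(1-b)e_3$. Its slack contains $h(x)$ with coefficient $(-1)^{a+b}$.

If $x\in\{1,\dots,K-1\}^3$, both squares lie in the grid and the coefficients cancel. Each of the other $(K+1)^3-(K-1)^3=6K^2+2$ points has a coefficient in $\{-1,0,1\}$.

(b) Under the hypothesis, $\Sigma(h)$ is at most the total slack of all squares in directions $(1,3)$ and $(2,3)$. These squares fill $2(K+1)$ planes. By (2), the total in each plane is the slack of one pair, which is at most $4\|h\|$. ∎

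### B.3 Proof of Lemma 4.3

(a) At a point with $\sigma(x)$ even, the increments of $\psi$ are as follows.

| $x_3\bmod4$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| $\psi(x+e_1)-\psi(x)$ | $-1$ | $-1$ | $+1$ | $+1$ |
| $\psi(x+e_2)-\psi(x)$ | $-1$ | $+1$ | $+1$ | $-1$ |

The first increment does not change when an even $x_3$ increases by one. The second does not change when an odd $x_3$ increases by one. These are the two kinds of marked squares.

(b) Write $\eta=\|h\|$. In the first two coordinates, consider the points
$$\ell_i=(i,K-i)\quad(0\le i\le K),\qquad u_i=(i,K+1-i)\quad(1\le i\le K).$$
The coordinate sum is even at $\ell_i$ and odd at $u_i$, and $u_i=\ell_{i-1}+e_1=\ell_i+e_2$. For $0\le t\le K$, put
$$D_t=\sum_{i=1}^K\big[h(u_i,t)-h(\ell_i,t)\big],\qquad D'_t=\sum_{i=1}^K\big[h(u_i,t)-h(\ell_{i-1},t)\big].$$
Then $|D_t|\le2K\eta$ and $|D'_t-D_t|=|h(\ell_K,t)-h(\ell_0,t)|\le2\eta$.

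For odd $t<K$, the squares $((\ell_i,t);2,3)$ with $1\le i\le K$ are marked. Summing their inequalities gives $D_{t+1}\le D_t$.

For even $t<K$, the squares $((\ell_{i-1},t);1,3)$ with $1\le i\le K$ are marked. Summing gives $D'_{t+1}\le D'_t$, and so $D_{t+1}\le D_t+4\eta$.

It follows that $D_{t+2}-D_t\le4\eta$. Consequently, each of the sums
$$A=\sum_{j=0}^{K/4-1}(D_{4j+2}-D_{4j}),\qquad A'=\sum_{j=0}^{K/4-1}(D_{4j+4}-D_{4j+2})$$
is at most $K\eta$. Also $A+A'=D_K-D_0\ge-4K\eta$. Hence $-5K\eta\le A\le K\eta$.

With $1\le i\le K$ and $0\le j<K/4$, define
$$W_1=\{(u_i,4j+2)\}\cup\{(\ell_i,4j)\},\qquad W_0=\{(\ell_i,4j+2)\}\cup\{(u_i,4j)\}.$$
The points of $W_1$ are on, those of $W_0$ are off, and each set has $K^2/2$ elements. Moreover $A=\sum_{W_1}h-\sum_{W_0}h$. Dividing by $K^2/2$ proves the claim. ∎

### B.4 Proof of Lemma 4.4

Let $\eta=\|r\|$. For $b\in\{0,1\}$, let $r_b(z)$ be the average of $r(x,z)$ over $x\in W_b$.

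By (R1), Lemma 4.3(b) applies to $r(\cdot,z)$ for every $z$, so $\|r_1-r_0\|\le10\eta/K$. By (R2), $r_0$ has nonnegative slack on all squares. By (R3), $r_1$ has slack at least $1$ on every marked square. Lemma 4.2 now gives
$$\frac{K^2(K+1)}2\le\Sigma(r_1)=\Sigma(r_0)+\Sigma(r_1-r_0)\le8(K+1)\eta+(6K^2+2)\frac{10\eta}K\le68(K+1)\eta .$$
Thus $\eta\ge K^2/136$. ∎

### B.5 Proof of Lemma 4.5

**Step 1 (Sections of $f$).** The function $f$ in (4) has three properties.

(i) *For every $z$, the function $f(\cdot,z)$ is submodular and has zero slack on marked squares.* By Lemma 4.3(a), $\psi$ has zero slack on marked squares. So does the univariate function $\mathbf 1\{x_3\text{ odd}\}$, and so does $G$. On any other incomparable pair, the term $4\|H\|G$ has slack at least $4\|H\|$, while $H(\cdot,z)$ has slack at least $-4\|H\|$.

(ii) *If $x$ is off, then $f(x,\cdot)$ is constant. If $x$ is on, then $f(x,\cdot)$ is $F$ plus a constant.* This is immediate from (4).

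(iii) *If $x_3$ is odd, then $f(x,\cdot)$ is submodular.* On an incomparable pair, $-4\|\psi\|\|F\|Q$ has slack at least $4\|\psi\|\|F\|$, while $\psi(x)F$ has slack at least $-4\|\psi\|\|F\|$.

In particular, every section $f(\cdot,z)$ and every section $f(x,\cdot)$ is $1$-submodular.

**Step 2 (The set function).** Call $I_1\cup I_2\cup I_3$ and $I_4\cup I_5\cup I_6$ the two *halves*. A pair of distinct elements is *penalized* if they lie in the same block or in different halves. Let $P(S)$ be the number of penalized pairs in $S$. If $c(S)=p=(x,z)$, then
$$P(S)=\sum_{i=1}^6\binom{p_i}2+(x_1+x_2+x_3)(z_1+z_2+z_3). \tag{5}$$
Define
$$\Phi_0(S)=f(c(S))-4\|f\|P(S),\qquad \Phi(S)=\Phi_0(S)-\Phi_0(\emptyset)+2\|\Phi_0\|\,|S| .$$
Then $\Phi$ is integer valued and monotone, $\Phi(\emptyset)=0$, and $\Phi$ has the same slacks as $\Phi_0$. It is built from $G$, $Q$, $\psi$, $P$, $|S|$ and a parity indicator by a fixed number of sums, products and norms. Hence $\|\Phi\|\le N^{O(1)}$.

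**Step 3 (Approximate submodularity).** Elements outside the six blocks do not affect $\Phi_0$. It therefore suffices to consider incomparable sets $S,T\subseteq I_1\cup\dots\cup I_6$.

The quantity $-s_P(S,T)$ counts the penalized pairs with one element in $S\setminus T$ and the other in $T\setminus S$. If there is such a pair, then $s_{\Phi_0}(S,T)\ge-4\|f\|+4\|f\|=0$.

Suppose there is none. Then no block meets both differences, so
$$c(S\cap T)=c(S)\wedge c(T),\qquad c(S\cup T)=c(S)\vee c(T).$$
Since both differences are nonempty, they must also lie in one and the same half. Thus $c(S)$ and $c(T)$ agree on the coordinates of the other half, and $s_{\Phi_0}(S,T)$ is the slack of a pair in a section of $f$. By Step 1, it is at least $-1$.

**Step 4 (Admissibility).** Let $g$ be submodular. Write $\bar g(p)$ and $\bar\Phi(p)$ for the conditional means of $g(S)$ and $\Phi(S)$ given $c(S)=p$, so that $r=\bar g-\bar\Phi$.

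Fix a square $(p;i,j)$ of $\mathcal G_L^6$. Draw $S$ uniformly subject to $c(S)=p$. Then draw $a\in I_i\setminus S$ and $b\in I_j\setminus S$ uniformly and independently. By symmetry, each of the sets $S$, $S\cup\{a\}$, $S\cup\{b\}$ and $S\cup\{a,b\}$ is uniform among the sets with its count vector. Averaging the submodular inequality gives $s_{\bar g}(p;i,j)\ge0$.

By (5), if either $x$ or $z$ is held fixed, then $\bar\Phi-f$ is a sum of univariate functions of the remaining coordinates. So on every square with both directions in the same half,
$$s_r=s_{\bar g}-s_f\ge-s_f .$$
Property (i) now gives (R1). Property (ii) gives (R2) and (R3), since $F$ has slack $-1$ on marked squares. ∎

## Appendix C. Proof of Theorem 4.1

Fix a submodular $g$, and let $r$ be the admissible function on $\mathcal G_L^6$ given by Lemma 4.5. By Jensen's inequality,
$$\|r\|\le\|g-\Phi\|,\qquad \mathbb E|r(c(S))|\le\mathbb E|g(S)-\Phi(S)| .$$

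**Step 1 (Supremum norm).** For $N\ge24$, take $K=4\lfloor N/24\rfloor$. Then $N/12\le K\le L$. The restriction of $r$ to $\mathcal G_K^6$ is admissible, so Lemma 4.4 gives
$$\|g-\Phi\|\ge\frac{K^2}{136}\ge\frac{N^2}{144\cdot136}\ge\frac{N^2}{20000}.$$

**Step 2 (A linear certificate).** For $N\ge384$ we have $L\ge64$. Now take $K=4\lfloor\sqrt L/8\rfloor$, so that $\sqrt L/4\le K\le\sqrt L/2$.

The admissible functions on $\mathcal G_K^6$ form a nonempty convex set. By Lemma 4.4, this set is disjoint from the open supremum-norm ball of radius $K^2/136$ about zero. The separating hyperplane theorem gives weights $w$ on $\mathcal G_K^6$ with $\sum_p|w(p)|=1$ such that
$$\sum_pw(p)\,r'(p)\ge K^2/136\qquad\text{for every admissible }r'\text{ on }\mathcal G_K^6. \tag{6}$$

**Step 3 (Averaging over translates).** Let $a=4\lfloor L/8\rfloor$, and define
$$\mathcal T=\{a,a+4,\dots,a+K-4\}^6,\qquad \mathcal B=\{a,\dots,a+2K\}^6 .$$
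Every coordinate of a point of $\mathcal B$ is within $\sqrt L$ of $L/2$. In particular $\mathcal B\subseteq\mathcal G_L^6$.

Whether a square is marked, and whether a point is on or off, depends only on the coordinates modulo $4$. Hence $p\mapsto r(t+p)$ is admissible on $\mathcal G_K^6$ for each $t\in\mathcal T$. Averaging (6) over the $(K/4)^6$ translates gives
$$\frac{K^2}{136}\le\Big(\frac4K\Big)^6\sum_p|w(p)|\sum_{t\in\mathcal T}|r(t+p)|\le\Big(\frac4K\Big)^6\sum_{p\in\mathcal B}|r(p)| .$$

The coordinates of $c(S)$ are independent with distribution $\mathrm{Bin}(L,1/2)$. By Stirling's formula, there is an absolute constant $c_1>0$ such that each value within $\sqrt L$ of $L/2$ has probability at least $c_1/\sqrt L$. Therefore
$$\mathbb E|r(c(S))|\ge\Big(\frac{c_1}{\sqrt L}\Big)^6\sum_{p\in\mathcal B}|r(p)|\ge\Big(\frac{c_1K}{4\sqrt L}\Big)^6\frac{K^2}{136}\ge\Big(\frac{c_1}{16}\Big)^6\frac{L}{16\cdot136}.$$
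Since $L\ge N/12$, the right-hand side is at least $c_0N$ for an absolute constant $c_0>0$. ∎
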